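\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\op}[1]{\lvert #1\rvert_{\mathrm{op}}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{MAC Resolvability: The Exact Doubly Exponential Trade-Off for Random Codebooks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study i.i.d.\ random codebooks of positive rates on a finite memoryless
multiple-access channel (MAC) with any fixed number of transmitters, assuming
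that the output is not independent of the inputs. We find a single-letter
function $\Gamma$ with the following property for $\gamma_1,\gamma_2>0$. The
probability that the output distribution misses its target by more than
$\exp(-\gamma_1n)$ in variational distance is eventually at most
$\exp(-\exp(\gamma_2n))$ if $\gamma_1<\Gamma(\gamma_2)$, and eventually larger
if $\gamma_1>\Gamma(\gamma_2)$. If some input of smallest rate is by itself
not independent of the output, and $\gamma_1<\Gamma(0)$, we also characterize
the leading constant in the logarithm of this probability.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
Secrecy proofs based on resolvability often need many random codebooks to be
good at once, for instance one for each message and each possible
eavesdropper. What matters then is the probability of drawing a bad codebook.
Let $\Delta$ be the variational distance between the output distribution that
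the codebooks induce at block length $n$ and the i.i.d.\ target. Frey,
Bjelakovi\'c and Sta\'nczak~\cite[Theorem~4]{FBS} proved that, for two
transmitters with sufficiently high rates, there are $\gamma_1,\gamma_2>0$
such that
\begin{equation}\label{eq:goal}
\Prob\big(\Delta>\exp(-\gamma_1n)\big)\le\exp(-\exp(\gamma_2n))
\quad\text{for all large }n.
\end{equation}
Here $\gamma_1$ measures the quality of the approximation, and $\gamma_2$
measures how large a union bound one can afford. We determine the set of pairs
$(\gamma_1,\gamma_2)$ satisfying~\eqref{eq:goal}, up to its boundary, for
finite alphabets and any number of transmitters.

\subsection{Literature}
The approximation problem goes back to Wyner~\cite{Wyner} and to Han and
Verd\'u~\cite{HV}, and its multiple-access version to
Steinberg~\cite{Steinberg}. Cuff~\cite{Cuff} proved~\eqref{eq:goal} for one
transmitter. The result in~\cite{FBS} builds on his method and on work of
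Wiese and Boche~\cite{WB}; the resolvability region is characterized
in~\cite{FBS2}. The proofs in~\cite{FBS,FBS2} require, among other conditions,
$2\gamma_1+\gamma_2<\min(R_1,R_2)$. More recent concentration bounds cover
quantum outputs (Sen~\cite{SenConc}) and entangled transmitters (ZivariFard
and Wang~\cite{ZW}). All of these bound the failure probability from above.

For one transmitter, Yagli and Cuff~\cite{YC} found the exact exponent of
$\E\Delta$. Yassaee~\cite{Yassaee} added the polynomial prefactor, and Cheng,
Gao, Li and Qiu~\cite{CGLQ} obtained the exact exponent for quantum outputs.
Multipartite bounds in expectation are due to Cheng, Gao and Berta~\cite{CGB}
and to Sen~\cite{SenExp}. Liu, Cuff and Verd\'u~\cite{LCV} observed that
McDiarmid's inequality turns a bound on $\E\Delta$ into a doubly exponential
tail bound; see also~\cite[Lemma~1]{YC}. For a MAC, this argument again stops
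at the line $2\gamma_1+\gamma_2=\min_kR_k$. We know of no earlier converse
to~\eqref{eq:goal} that identifies the optimal exponents for a MAC.

Several of our tools come from the theory of $U$-statistics. We use
Hoeffding's decomposition, as do~\cite{CGB,SenExp}. Applying Talagrand's
inequality to one sample at a time is a method of Gin\'e, Lata{\l}a and
Zinn~\cite{GLZ} and Adamczak~\cite{Adamczak}. The corresponding iteration of
matrix inequalities goes back to Haagerup and Pisier~\cite{HP}, and
Lemma~\ref{lem:matrix} is a variant of the bounds in~\cite{BLNH,TW}. Comparing
first moments with square functions is also standard; see
e.g.~\cite{Rzeszut}.

\subsection{Overview and Outline}
Theorem~\ref{thm:main} gives the optimal trade-off in~\eqref{eq:goal} for
i.i.d.\ codebooks. It reveals two effects that need at least two transmitters.
For some channels, including the modulo-two adder, the line
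$2\gamma_1+\gamma_2=\min_kR_k$ can be crossed. For others, a doubly
exponential guarantee is possible only with $\gamma_1$ bounded away from the
exponent of $\E\Delta$. Theorem~\ref{thm:constant} treats the case in which an
input of smallest rate is not independent of the output. There the line cannot
be crossed, and we obtain the sharp constant that replaces McDiarmid's.

We prove Theorem~\ref{thm:main} by computing the moments of $\Delta$ of
exponentially large order. The known moment inequalities leave expected norms
of random operators to be estimated. The main step, Lemma~\ref{lem:upper},
shows that each resulting term is dominated by terms that can be attained by
explicit perturbations of the codebook distribution.
Section~\ref{sec:pre} collects the tools, and Section~\ref{sec:main} contains
the results and their proofs.

\section{Notation, Definitions and Prerequisites}\label{sec:pre}
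Logarithms are natural, $[t]^+:=\max(t,0)$ and $[K]:=\{1,\dots,K\}$. Relative
entropy is written $D(\cdot\|\cdot)$.

A \emph{channel} is a transition probability $q_{Z|X_1,\dots,X_K}$ from finite
alphabets $\cX_1,\dots,\cX_K$ to a finite alphabet $\cZ$, used memorylessly.
Together with independent inputs $X_k\sim q_k$, it defines a joint
distribution $q$. We give the output the index $0$, so $q_0:=q_Z$, and we put
$V^0:=V\cup\{0\}$ for $V\subseteq[K]$. Letters of probability zero are
deleted, and $q_{\min}$ is the smallest probability of an input letter. The
symbols $x_k$ and $z=x_0$ denote blocks of length $n$. We write
$\pi_k:=q_k^n$, $x_I:=(x_k)_{k\in I}$ and $\pi_I:=\bigotimes_{k\in I}\pi_k$.

Given \emph{rates} $R_k>0$, the $k$-th \emph{codebook} consists of
$M_k:=\lceil\exp(nR_k)\rceil$ codewords $C_k(m)\sim\pi_k$. All codewords are
independent. Put $R_V:=\sum_{k\in V}R_k$, $M_V:=\prod_{k\in V}M_k$ and
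\[
\mu_k:=\frac1{M_k}\sum_m\delta_{C_k(m)},\qquad
\nu_k:=\frac1{M_k}\sum_m\epsilon_{k,m}\delta_{C_k(m)},
\]
where the $\epsilon_{k,m}$ are uniform signs, independent of each other and of
the codebooks. Products of these measures are written $\mu_V$ and $\nu_V$. A
signed measure in an argument of a function means that this argument is
integrated against it.

The norms of $L^1(\pi_I)$ and $L^2(\pi_I)$ are $|\cdot|_1$ and $|\cdot|_2$,
and $\op{\cdot}$ is the operator norm between Euclidean spaces. For a random
variable, $\|\xi\|_p:=(\E|\xi|^p)^{1/p}$. With
\[
w_V(x_V,z):=\frac{q^n_{Z|X_V}(z|x_V)}{\pi_0(z)},
\]
the \emph{variational distance} between the induced output distribution and
$\pi_0$ is
\[
\Delta:=\tfrac12\big|w_{[K]}(\mu_{[K]},\cdot)-1\big|_1\in[0,1].
\]
Integrating $x_k$ against $\pi_k$ turns $w_V$ into $w_{V\setminus\{k\}}$. We
call $V$ \emph{visible} if $I(X_V;Z)>0$, that is, if $w_V\not\equiv1$.
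Supersets of visible sets are visible. If $[K]$ is not visible, then
$\Delta=0$.

We write $\alpha\lesssim\alpha'$ if $\alpha\le n^c\alpha'$ for all large $n$,
uniformly in all blocks and types involved, where $c$ depends only on $q$.

Let $\mathcal Q_V$ be the compact set of distributions of $(X_V,Z)$ whose
support lies in that of $q_{X_V,Z}$. For $Q\in\mathcal Q_V$ with marginals
$Q_I$, $I\subseteq V^0$, define
\[
D_Q:=D(Q\|q_{X_V,Z}),\qquad
d(I):=D\Big(Q_I\Big\|\prod_{k\in I}q_k\Big),\qquad d(\emptyset):=0.
\]
By data processing, $d$ is nondecreasing and $D_Q\ge d(U)$ for $U\subseteq V$.
Submodularity of entropy gives
\begin{equation}\label{eq:super}
d(I)-d(I\setminus J)\le d(I')-d(I'\setminus J)
\qquad(J\subseteq I\subseteq I').
\end{equation}
If $Q$ is an $n$-type, let $\cT_I$ be the type class of $Q_I$ and
$\tau(I):=\pi_I(\cT_I)$, with $\tau(\emptyset):=1$. The method of
types~\cite[Ch.~2]{CK} gives
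\begin{equation}\label{eq:types}
e^{-nd(I)}\lesssim\tau(I)\le e^{-nd(I)},\qquad
w_V=\sum_Qe^{n(d(V^0)-D_Q)}\,1_Q.
\end{equation}
Here $1_Q$ is the indicator of $\cT_{V^0}$, and the sum runs over the
polynomially many $n$-types in $\mathcal Q_V$. By permutation invariance, for
disjoint $I,I'$,
\begin{equation}\label{eq:section}
\pi_I\{x_I:(x_I,x_{I'})\in\cT_{I\cup I'}\}
=\frac{\tau(I\cup I')}{\tau(I')}\,1_{x_{I'}\in\cT_{I'}}.
\end{equation}

We rely on two concentration inequalities. Below, $c_0$ denotes absolute
constants.

\begin{theorem}[{Klein and Rio~\cite[Theorem~1.1(c)]{KR}}]\label{thm:KR}
Let $Y_1,\dots,Y_M$ be independent, and let $F=\sup_f\sum_mf_m(Y_m)$, where
$f$ ranges over a countable family of tuples of functions with $|f_m|\le b$
and $\E f_m(Y_m)=0$. Put $\sigma^2=\sup_f\Var\sum_mf_m(Y_m)$. For $u>0$,
\[
\Prob(F\ge\E F+u)\le\exp\left(-\frac{u^2}{2\sigma^2+4b\,\E F+3bu}\right).
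\]
\end{theorem}

\begin{theorem}[{Matrix Bernstein inequality~\cite[Theorem~1.6]{Tropp}}]
\label{thm:Tropp}
Let $Y_m$ be finitely many independent centered $d_1\times d_2$ matrices with
$\op{Y_m}\le b$. Put $G=\sum_mY_m$ and
$\sigma^2=\max(\op{\sum_m\E Y_mY_m^*},\op{\sum_m\E Y_m^*Y_m})$. For $u>0$,
\[
\Prob(\op{G}\ge u)\le(d_1+d_2)\exp\left(-\frac{u^2}{2\sigma^2+2bu/3}\right).
\]
\end{theorem}

Integrating these tails yields, for $p\ge1$, $F\ge0$ and
$r:=p+\log(d_1+d_2)$,
\begin{align}
\|F\|_p&\le c_0(\E F+\sigma\sqrt p+bp),\label{eq:KR}\\
\big\|\op{G}\big\|_p&\le c_0(\sigma\sqrt r+br).\label{eq:Tropp}
\end{align}
We also use the symmetrization inequalities~\cite[Sec.~6.1]{LT}: for i.i.d.\
vectors $Y_1,\dots,Y_M$ in a normed space and independent uniform signs
$\epsilon_m$,
\begin{equation}\label{eq:sym}
\tfrac12\Big\|\big|\textstyle\sum_m\epsilon_m(Y_m-\E Y_m)\big|\Big\|_p
\le\Big\|\big|\sum_m(Y_m-\E Y_m)\big|\Big\|_p
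\le2\Big\|\big|\sum_m\epsilon_mY_m\big|\Big\|_p.
\end{equation}
In a Euclidean space, the Khintchine--Kahane
inequality~\cite[Theorem~4.7]{LT} states that
$(\sum_m|y_m|^2)^{1/2}\le c_0\E|\sum_m\epsilon_my_m|$. Apply it to
$y_m=Y_m-\E Y_m$, and use~\eqref{eq:sym} and $M|\E Y_1|\le\E|\sum_mY_m|$. This
shows that i.i.d.\ Euclidean vectors, centered or not, satisfy
\begin{equation}\label{eq:square}
\E\Big(\sum_m|Y_m|^2\Big)^{1/2}\le c_0\,\E\Big|\sum_mY_m\Big|.
\end{equation}

\section{Main Results}\label{sec:main}
For $U\subseteq V\subseteq[K]$, define
\begin{align}
\beta_Q(U,V)&:=\max_{J\subseteq V\setminus U}
 \big(R_J-d(V^0)+d(V^0\setminus J)\big),\notag\\
E(U,V)&:=\min_{Q\in\mathcal Q_V}
 \big(D_Q-d(U)+\tfrac12\beta_Q(U,V)\big).\label{eq:E}
\end{align}
Both are nonnegative, since $J=\emptyset$ is allowed. For $\ell\ge0$, put
$a_V=a_V(\ell):=\sum_{k\in V}[R_k-\ell]^+$ and
\begin{equation}\label{eq:Gamma}
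\Lambda(\ell):=\min_{\substack{V\text{ visible}\\U\subseteq V}}
 \big(a_U(\ell)+E(U,V)\big),\qquad
\Gamma(\ell):=\min\Big\{\Lambda(\ell),\
 \min_{V\text{ visible}}\tfrac12a_V(\ell)\Big\}.
\end{equation}
The function $\Gamma$ is continuous, nonincreasing and piecewise linear.

\begin{theorem}\label{thm:main}
Consider a channel with finite alphabets, input distributions for which $[K]$
is visible, and i.i.d.\ codebooks of rates $R_1,\dots,R_K>0$. Let
$\gamma_1,\gamma_2>0$.
\begin{enumerate}
\item[(a)] There is a constant $c$, depending only on $q$, such that for all
large $n$
\[
\Prob\big(\Delta>n^c\exp(-n\Gamma(\gamma_2))\big)\le\exp(-\exp(\gamma_2n)).
\]
In particular, \eqref{eq:goal} holds if $\gamma_1<\Gamma(\gamma_2)$.
\item[(b)] If $\gamma_1>\Gamma(\gamma_2)$, there is $\gamma_2'<\gamma_2$ such
that for all large $n$
\[
\Prob\big(\Delta>\exp(-\gamma_1n)\big)\ge\exp(-\exp(\gamma_2'n)).
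\]
In particular, \eqref{eq:goal} fails.
\end{enumerate}
\end{theorem}

Let $E_0:=\min_{V\text{ visible}}E(\emptyset,V)$. For $K=1$, this is the
exponent of Yagli and Cuff~\cite{YC}. Checking when it is positive recovers
Theorem~4 and Corollary~1 of~\cite{FBS}, without time sharing.

\begin{cor}\label{cor:region}
In the setting of Theorem~\ref{thm:main}, some $\gamma_1,\gamma_2>0$
satisfy~\eqref{eq:goal} if and only if $R_V>I(X_V;Z)$ for all nonempty
$V\subseteq[K]$.
\end{cor}

\begin{theorem}\label{thm:constant}
In the setting of Theorem~\ref{thm:main}, let $R:=\min_kR_k$ and
$K_0:=\{k:R_k=R\}$. Suppose that $I(X_k;Z)>0$ for some $k\in K_0$. Then
$\Gamma(\ell)=\min\{E_0,\frac12[R-\ell]^+\}$, and for $0<\gamma<E_0$,
\[
\Prob\big(\Delta>e^{-\gamma n}\big)
=\exp\left(-\frac{1+o(1)}{2v}\,e^{n(R-2\gamma)}\right),
\]
where
\[
v:=\sup_{j\ge1}\ \max_{\cA\subseteq\cZ^j}\ \sum_{k\in K_0}
\Var\,q^j_{Z|X_k}(\cA|X_k^j),\qquad X_k^j\sim q_k^j.
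\]
\end{theorem}

\begin{remark}
Let $\rho\le1$ be the maximal correlation of $X_{K_0}$ and $Z$. Since the
inputs are independent, the sum defining $v$ is at most
$\Var\,\Prob(Z^j\in\cA|X_{K_0}^j)$. Maximal correlation is unchanged under
i.i.d.\ repetition~\cite{Wits}, so $0<v\le\rho^2/4$. Thus $1/(2v)\ge2/\rho^2$,
whereas McDiarmid's inequality gives the constant $2/|K_0|$. If $|K_0|=1$ and
$Z$ is uniform on two letters, then $j=1$ attains $v=\rho^2/4$.
\end{remark}

\begin{remark}\label{rem:examples}
Without the additional hypothesis of Theorem~\ref{thm:constant}, the formula
$\min\{E_0,\frac12[R-\ell]^+\}$ no longer describes the trade-off. The
following examples are verified in Appendix~\ref{app:examples}.
\begin{enumerate}
\item[(i)] Let $Z=X_1\oplus X_2$ with uniform binary inputs and
$R_1=R_2=R>\frac12\log2$. Then
$\Gamma(\ell)=\min\{R-\frac12\log2,[R-\ell]^+\}$. The constraint
$2\gamma_1+\gamma_2<R$ is relaxed to $\gamma_1+\gamma_2<R$.
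\item[(ii)] Let $X_1$ take the values $-1,0,1$ with probabilities
$0.05,0.9,0.05$, let $X_2$ be a uniform sign, and let
$q(Z=\pm1|X_1,X_2)=(1\pm X_1X_2)/2$. For $R_1=0.1$ and $R_2=0.6$, we have
$\E\Delta\le e^{-0.3n}$. Nevertheless, \eqref{eq:goal} fails for every
$\gamma_1\ge0.1$ and every $\gamma_2>0$.
\end{enumerate}
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} does not decide~\eqref{eq:goal} when
$\gamma_1=\Gamma(\gamma_2)$, and we have no single-letter formula for $v$ in
general. Both theorems concern the random ensemble of~\cite{FBS} at fixed
rates, not optimized codebooks or second-order rates.
\end{remark}

For the proofs, we substitute $\mu_k=\pi_k+(\mu_k-\pi_k)$ and expand. This
gives Hoeffding's decomposition
\begin{equation}\label{eq:hoeffding}
w_{[K]}(\mu_{[K]},\cdot)-1=\sum_{V\ne\emptyset}h_V,\qquad
h_V:=w_V\big((\mu_k-\pi_k)_{k\in V},\cdot\big),
\end{equation}
where $h_V=0$ unless $V$ is visible. In the next four lemmas, $\ell>0$ is
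fixed and
\[
p:=e^{n\ell},\qquad\theta_k:=e^{-n[R_k-\ell]^+},\qquad
\theta_V:=\prod_{k\in V}\theta_k=e^{-na_V}.
\]
We take $n\ge2$ so large that $p\ge n+1$. Note that $1\le M_k\theta_k\le2p$.
A function of an empty set of variables is a scalar.

\begin{lemma}[Reduction to first moments]\label{lem:reduce}
For nonempty $V$,
\[
\big\||h_V|_1\big\|_p\lesssim\sum_{V=U\sqcup T\sqcup S}\theta_U\sqrt{\theta_T}\,
\max_{x_U}\E\sup_{|g|_2\le1}\big|w_V(x_U,g\pi_T,\nu_S,\cdot)\big|_1,
\]
where $g\in L^2(\pi_T)$ and the parts of a partition may be empty.
\end{lemma}

\begin{proof}
Every seminorm $\cN$ on the signed measures on $\cX_k^n$ satisfies
\begin{equation}\label{eq:seminorm}
\|\cN(\nu_k)\|_p\le c_0\Big(\E\cN(\nu_k)
+\sqrt{\theta_k}\sup_{|g_k|_2\le1}\cN(g_k\pi_k)
+\theta_k\max_{x_k}\cN(\delta_{x_k})\Big).
\end{equation}
If $\theta_k=1$, this is the triangle inequality. Otherwise
$p/M_k\le\theta_k$. Write $\cN(\nu)=\sup_f\int f\,d\nu$ for a countable
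symmetric family of functions $f$, and apply~\eqref{eq:KR} to the summands
$\epsilon_{k,m}f(C_k(m))/M_k$. Here $b=\max_{x_k}\cN(\delta_{x_k})/M_k$ and
$\sigma\sqrt{M_k}=\sup_f|f|_2=\sup_{|g_k|_2\le1}\cN(g_k\pi_k)$, which
proves~\eqref{eq:seminorm}.

For a partition $V=U\sqcup T\sqcup S\sqcup L$, put
\[
\Phi(U,T,S):=\max_{x_U}\Big\|\E_S\sup_{|g|_2\le1}
\big|w_V(x_U,g\pi_T,\nu_S,\nu_L,\cdot)\big|_1\Big\|_p,
\]
where $\E_S$ averages over $\nu_S$ and the moment is taken over $\nu_L$.
Applying~\eqref{eq:sym} to one codebook at a time gives
$\||h_V|_1\|_p\le2^K\Phi(\emptyset,\emptyset,\emptyset)$.

Let $k\in L$. For fixed $x_U$ and $\nu_{L\setminus\{k\}}$, the expression
inside the moment is a seminorm of $\nu_k$. We apply~\eqref{eq:seminorm} and
then take the $p$-th moment over $\nu_{L\setminus\{k\}}$. In the second term,
we move the supremum over $g_k$ inside $\E_S$ and use $|g\otimes g_k|_2\le1$.
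In the third term, we use
\begin{equation}\label{eq:max}
\Big\|\max_{x_k}\xi_{x_k}\Big\|_r\le|\cX_k|^{n/r}\max_{x_k}\|\xi_{x_k}\|_r
\le|\cX_k|\max_{x_k}\|\xi_{x_k}\|_r\qquad(r\ge n),
\end{equation}
valid for any nonnegative random variables. The result is
\[
\Phi(U,T,S)\lesssim\Phi(U,T,S\cup\{k\})+\sqrt{\theta_k}\,\Phi(U,T\cup\{k\},S)
+\theta_k\Phi(U\cup\{k\},T,S).
\]
Repeating this until $L$ is empty proves the lemma.
\end{proof}

\begin{lemma}[Bound for random operators]\label{lem:matrix}
Let $T,S\subseteq[K]$ be disjoint, let $f(x_T,x_S,z)$ be a real function, and
let $G:L^2(\pi_T)\to L^2(\pi_0)$ map $g$ to $f(g\pi_T,\nu_S,\cdot)$. For
$S=A\sqcup B\sqcup N$ and fixed $x_N$, let
$G_{A,B,x_N}:L^2(\pi_{T\cup A})\to L^2(\pi_{B^0})$ be the integral operator
with kernel $f$. Then, uniformly in $f$,
\[
\big\|\op{G}\big\|_2\lesssim\sum_{S=A\sqcup B\sqcup N}
M_{A\cup B}^{-1/2}M_N^{-1}\max_{x_N}\op{G_{A,B,x_N}}.
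\]
\end{lemma}

\begin{proof}
Let $H(x_k)$ be integral operators between spaces of dimension $e^{O(n)}$.
By~\eqref{eq:Tropp} with moment order $n$,
\[
\big\|\op{H(\nu_k)}\big\|_n\lesssim
M_k^{-1/2}\op{\textstyle\int HH^*d\pi_k}^{1/2}
+M_k^{-1/2}\op{\textstyle\int H^*H\,d\pi_k}^{1/2}
+M_k^{-1}\max_{x_k}\op{H(x_k)}.
\]
The first square root is the norm of the operator with the same kernel in
which $x_k$ is an additional input variable. The second is the norm when $x_k$
is an additional output variable.

For $S=A\sqcup B\sqcup N\sqcup L$, consider the operator
$L^2(\pi_{T\cup A})\to L^2(\pi_{B^0})$ whose kernel is $f$ with $x_N$ fixed
and $x_L$ integrated against $\nu_L$. Let $\Psi(A,B,N)$ be the maximum over
$x_N$ of $\|\cdot\|_n$ applied to its norm. For $k\in L$, conditioning on
$\nu_{L\setminus\{k\}}$ and using the last display and~\eqref{eq:max} gives
\[
\Psi(A,B,N)\lesssim
\frac{\Psi(A\cup\{k\},B,N)+\Psi(A,B\cup\{k\},N)}{\sqrt{M_k}}
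+\frac{\Psi(A,B,N\cup\{k\})}{M_k}.
\]
Now iterate, starting from
$\|\op{G}\|_2\le\Psi(\emptyset,\emptyset,\emptyset)$.
\end{proof}

\begin{lemma}[Upper bound for moments]\label{lem:upper}
For nonempty $V$,
\[
\big\||h_V|_1\big\|_p\lesssim
\exp\big(-n\min\{\Lambda(\ell),\tfrac12a_V(\ell)\}\big).
\]
\end{lemma}

\begin{proof}
We may assume that $V$ is visible. Insert the type
decomposition~\eqref{eq:types} into Lemma~\ref{lem:reduce}. It then suffices
to bound
\begin{equation}\label{eq:term}
\theta_U\sqrt{\theta_T}\,e^{n(d(V^0)-D_Q)}\,\E\sup_{|g|_2\le1}|Gg|_1,
\qquad Gg:=1_Q(x_U,g\pi_T,\nu_S,\cdot),
\end{equation}
for each partition $V=U\sqcup T\sqcup S$, each $n$-type $Q\in\mathcal Q_V$ and
each $x_U\in\cT_U$.

Let $\Omega$ be the random set of those $z$ for which some tuple $x_S$ of
codewords has $(x_U,x_S,z)\in\cT_{(U\cup S)^0}$. Every $Gg$ vanishes outside
$\Omega$. Two applications of the Cauchy--Schwarz inequality give
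\begin{equation}\label{eq:CS}
\E\sup_{|g|_2\le1}|Gg|_1\le\big(\E\pi_0(\Omega)\big)^{1/2}\big\|\op{G}\big\|_2.
\end{equation}
Let $I\subseteq S$. If $z\in\Omega$, one of the $M_I$ tuples $x_I$ of
codewords has $(x_U,x_I,z)\in\cT_{(U\cup I)^0}$. By the union bound
and~\eqref{eq:section},
\begin{equation}\label{eq:support}
\E\pi_0(\Omega)\le M_I\frac{\tau((U\cup I)^0)}{\tau(U)}
\lesssim\exp\Big(-n\big(d((U\cup I)^0)-d(U)-R_I\big)\Big).
\end{equation}

We bound the other factor in~\eqref{eq:CS} by Lemma~\ref{lem:matrix}. Fix
$S=A\sqcup B\sqcup N$ and put $W:=U\cup B\cup N$. By~\eqref{eq:section}, the
nonnegative kernel of $G_{A,B,x_N}$ has integral at most $\tau(V^0)/\tau(W^0)$
over its input variables, and at most $\tau(V^0)/\tau(V\setminus B)$ over its
output variables. Schur's test bounds the norm by the geometric mean of these
numbers:
\begin{equation}\label{eq:schur}
\op{G_{A,B,x_N}}\lesssim
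\exp\Big(-n\big(d(V^0)-\tfrac12d(W^0)-\tfrac12d(V\setminus B)\big)\Big).
\end{equation}

Since~\eqref{eq:support} holds for every $I$, we can choose $I$ separately for
each $(A,B,N)$. Let $\beta:=\beta_Q(U,W)$, computed from the marginal
$Q_{W^0}$. Let $J\subseteq B\cup N$ attain the maximum defining $\beta$, and
take $I=(B\cup N)\setminus J$. As calculated in Appendix~\ref{app:exponent},
the contribution of $(A,B,N)$ to~\eqref{eq:term} is then
$\lesssim e^{-n\eta}$, where
\begin{equation}\label{eq:eta}
\eta=a_U+\tfrac12(a_T+R_A+R_N)+D_Q-\tfrac12d(U)-\tfrac12d(V\setminus B)
+\tfrac12\beta.
\end{equation}

\emph{Suppose that $W$ is visible.} Since $R_A+R_N\ge a_A+a_N$ and
$V\setminus B=U\cup T\cup A\cup N$,
\[
\eta\ge\tfrac12\big(a_U+D_Q-d(U)+\tfrac12\beta\big)
+\tfrac12\big(a_{V\setminus B}+D_Q-d(V\setminus B)+\tfrac12\beta\big).
\]
The first bracket is at least $a_U+E(U,W)$, because
$D_Q\ge D(Q_{W^0}\|q_{X_W,Z})$. Applying~\eqref{eq:super} to subsets of $B$
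and to $W^0\subseteq V^0$ gives $\beta\ge\beta_Q(V\setminus B,V)$. So the
second bracket is at least $a_{V\setminus B}+E(V\setminus B,V)$. Both $W$ and
$V$ are visible, and hence $\eta\ge\Lambda(\ell)$.

\emph{Suppose that $W$ is not visible.} Then $q_{X_W,Z}$ is the product of its
marginals, so $D_Q\ge d(W^0)$. Also $D_Q\ge d(V\setminus B)$. Using the set
$B\cup N$ in the maximum defining $\beta$, together with $d(U^0)\ge d(U)$, we
get $\beta\ge R_B+R_N-d(W^0)+d(U)$. Substituting these three bounds
into~\eqref{eq:eta} yields
\[
\eta\ge a_U+\tfrac12(a_T+R_A+R_B)+R_N\ge\tfrac12a_V.\qedhere
\]
\end{proof}

The next lemma explains the two kinds of terms in~\eqref{eq:Gamma}. The term
$\frac12a_V$ arises when all codebooks in $V$ have slightly biased first
letters. The term $a_U+E(U,V)$ arises when each codebook in $U$ contains many
copies of one word, while those in $V\setminus U$ are drawn as usual.

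\begin{lemma}[Lower bound for moments]\label{lem:lower}
$\|\Delta\|_p\ge\exp(-n\Gamma(\ell)-o(n))$.
\end{lemma}

\begin{proof}
\emph{Step 1: change of measure.} Put $p':=p/(p-1)$. Call a distribution
$\pi_k'$ on $\cX_k^n$ admissible if
\[
\int\Big(\frac{d\pi_k'}{d\pi_k}\Big)^{p'}d\pi_k
\le\exp\Big(\frac{\theta_k}{q_{\min}(p-1)}\Big).
\]
Let $\E'$ refer to independent codewords drawn from admissible distributions
$\pi_k'$. H\"older's inequality and $M_k\theta_k\le2p$ give
\begin{equation}\label{eq:change}
\E'\Delta\le\|\Delta\|_p\exp\Big(\sum_k\frac{M_k\theta_k}{q_{\min}p}\Big)
\le e^{2K/q_{\min}}\|\Delta\|_p.
\end{equation}
We take $\pi_k'=\pi_k$ unless stated otherwise.

\emph{Step 2: biased first letters.} We claim that
\begin{equation}\label{eq:bias}
\sqrt{\theta_V}\lesssim\|\Delta\|_p\qquad\text{for all visible }V.
\end{equation}
Since $\theta_k\le1$, we may assume that no proper subset of $V$ is visible.
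Choose letters $\bar x_V,\bar z$ with
$\kappa:=q_{Z|X_V}(\bar z|\bar x_V)-q_Z(\bar z)\ne0$. For $k\in V$, obtain
$\pi_k'$ from $\pi_k$ by changing the law of the first letter to
$(1-\sqrt{\theta_k})q_k+\sqrt{\theta_k}\,\delta_{\bar x_k}$. This is
admissible: by Jensen's inequality, its density $r$ satisfies
\[
\int r^{p'}d\pi_k=\int r^{1/(p-1)}d\pi_k'
\le\Big(\int r^2d\pi_k\Big)^{1/(p-1)}
\le(1+\theta_k/q_{\min})^{1/(p-1)}.
\]
Under $\E'$, the mean probability that the first output letter equals $\bar z$
is $q_Z(\bar z)+\kappa\sqrt{\theta_V}$. Indeed, on expanding the product of
the modified laws, every term containing a factor $q_k$ produces the output
law $q_Z$, by minimality of $V$. Hence $\E'\Delta\ge|\kappa|\sqrt{\theta_V}$,
and~\eqref{eq:change} proves~\eqref{eq:bias}.

\emph{Step 3: repeated codewords.} Fix a visible $V$, a set $U\subseteq V$, an
$n$-type $Q\in\mathcal Q_V$ and $x_U\in\cT_U$. Put $S:=V\setminus U$. For
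$k\in U$, let $\pi_k'=(1-s_k)\pi_k+s_k\delta_{x_k}$. This is admissible when
$0\le s_k\le\theta_k/n$. To see this, use convexity and $n/(p-1)\le1$ to bound
its density $r$ by
\[
\int r^{p'}d\pi_k\le1+s_k\big(q_{\min}^{-n/(p-1)}-1\big)
\le1+\frac{s_kn}{q_{\min}(p-1)}.
\]
Define $\varphi_s:=w_V((\pi_k')_{k\in U},\mu_S,\cdot)-1$. This is the
conditional expectation under $\E'$ of $w_{[K]}(\mu_{[K]},\cdot)-1$ given the
codebooks in $S$. By~\eqref{eq:change},
$\E|\varphi_s|_1\le2\E'\Delta\lesssim\|\Delta\|_p$ for all
$s\in\prod_{k\in U}\{0,\theta_k/n\}$.

The function $\varphi_s$ is affine in each $s_k$, and any affine function
satisfies $\varphi(1)=(1-1/t)\varphi(0)+\varphi(t)/t$. Using this with
$t=\theta_k/n$ in each coordinate, we reach $s=(1,\dots,1)$ and find
\begin{equation}\label{eq:planted}
\theta_U\,\E\big|w_V(x_U,\mu_S,\cdot)-1\big|_1\lesssim\|\Delta\|_p.
\end{equation}

\emph{Step 4: the square function.} For $m=(m_k)_{k\in S}$, write
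$C_S(m):=(C_k(m_k))_{k\in S}$ and define
\[
\Sigma:=\frac1{M_S}\int\E\Big(\sum_mw_V(x_U,C_S(m),z)^2\Big)^{1/2}d\pi_0(z).
\]
Fix $z$ and let $f_m:=w_V(x_U,C_S(m),z)-1$. Apply~\eqref{eq:square} to one
codebook at a time, conditionally on the others, with the indices already
treated serving as Euclidean coordinates. This gives
$\E(\sum_mf_m^2)^{1/2}\le c_0^{|S|}\E|\sum_mf_m|$. By the triangle inequality
and~\eqref{eq:planted},
\begin{equation}\label{eq:Sigma}
\theta_U\Sigma\lesssim\|\Delta\|_p+\theta_UM_S^{-1/2}\lesssim\|\Delta\|_p.
\end{equation}
The last step uses $\theta_UM_S^{-1/2}\le\sqrt{\theta_V}$ and~\eqref{eq:bias}.

\emph{Step 5: counting one type.} The set of $z$ with $(x_U,z)\in\cT_{U^0}$
has measure $\tau(U^0)/\tau(U)$. For such $z$, let
$\xi:=\sum_m1_Q(x_U,C_S(m),z)$. Then $\E\xi=M_S\tau(V^0)/\tau(U^0)$. Group the
pairs $(m,m')$ by the set $J$ of coordinates in which they differ.
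By~\eqref{eq:section},
\[
\E\xi^2\le\E\xi\sum_{J\subseteq S}M_J\frac{\tau(V^0)}{\tau(V^0\setminus J)}
\lesssim e^{n\beta_Q(U,V)}\,\E\xi.
\]
H\"older's inequality now gives
$\E\sqrt\xi\ge(\E\xi)^{3/2}(\E\xi^2)^{-1/2}\gtrsim e^{-n\beta_Q(U,V)/2}\E\xi$.
Keeping only the type $Q$ in $\Sigma$ and using~\eqref{eq:types}, we obtain
\[
\Sigma\gtrsim e^{n(d(V^0)-D_Q)}\frac{\tau(V^0)}{\tau(U)}e^{-n\beta_Q(U,V)/2}
\gtrsim\exp\Big(-n\big(D_Q-d(U)+\tfrac12\beta_Q(U,V)\big)\Big).
\]
The objective in~\eqref{eq:E} is continuous on $\mathcal Q_V$, and we can
choose $n$-types in $\mathcal Q_V$ that converge to a minimizer.
Thus~\eqref{eq:Sigma} gives $\|\Delta\|_p\ge\exp(-n(a_U+E(U,V))-o(n))$.
Together with~\eqref{eq:bias}, this covers every term in~\eqref{eq:Gamma}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), take $\ell=\gamma_2$. By~\eqref{eq:hoeffding} and
Lemma~\ref{lem:upper}, applied to the visible sets,
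$\|\Delta\|_p\lesssim e^{-n\Gamma(\gamma_2)}$. Markov's inequality gives
$\Prob(\Delta>e\|\Delta\|_p)\le e^{-p}$, which is the assertion.

For (b), use continuity to choose $\ell\in(0,\gamma_2)$ with
$\Gamma(\ell)<\gamma_1$, and put $t:=e^{-\gamma_1n}$. By
Lemma~\ref{lem:lower}, $\|\Delta\|_p\ge2t$ for large $n$. Since $\Delta\le1$,
\[
(2t)^p\le\E\Delta^p\le t^p+\Prob(\Delta>t).
\]
Therefore $\Prob(\Delta>t)\ge t^p=\exp(-\gamma_1ne^{n\ell})$, and any
$\gamma_2'\in(\ell,\gamma_2)$ has the required property.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:region}]
By Theorem~\ref{thm:main} and the continuity and monotonicity of $\Gamma$, a
suitable pair exists if and only if $\Gamma(0)>0$. As the rates are positive,
this means $E_0>0$. Put $\psi(V):=R_V-I(X_V;Z)$. The objective defining
$E(\emptyset,V)$ can vanish only at $Q=q_{X_V,Z}$, where
$d(U^0)=I(X_U;Z)$ for all $U\subseteq V$. So $E(\emptyset,V)=0$ if and only if
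$\psi(V)\le\psi(V\setminus J)$ for all $J\subseteq V$. If $\psi$ is positive
on nonempty sets, $J=V$ violates this condition. Otherwise $\psi$ has a
nonempty minimizer $V$ with $\psi(V)\le0$. This set satisfies the condition,
and it is visible because $R_V>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
Every nonempty $U$ has $a_U(\ell)\ge[R-\ell]^+$, with equality for a visible
singleton $\{k\}\subseteq K_0$. This gives the formula for $\Gamma$ and the
bound
\begin{equation}\label{eq:Lambda}
\Lambda(\ell)\ge\min\{E_0,[R-\ell]^+\}.
\end{equation}
Choosing $Q=q_{X_k,Z}$ shows that $E_0\le R/2$, so $R-2\gamma>0$. Put
$t:=e^{-\gamma n}$ and $s_n:=e^{n(R-2\gamma)}$, and fix $\delta\in(0,1)$. The
linear part of~\eqref{eq:hoeffding} has integral zero, and hence
\[
F:=\tfrac12\Big|\sum_kh_{\{k\}}\Big|_1=\max_{\cA\subseteq\cZ^n}F_\cA,\qquad
F_\cA:=\sum_k\frac1{M_k}\sum_m\Big(q^n_{Z|X_k}(\cA|C_k(m))-\pi_0(\cA)\Big).
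\]

First choose $\ell\in(R-2\gamma,R-\gamma)$. Then $\Lambda(\ell)>\gamma$
by~\eqref{eq:Lambda}, and $\frac12a_V(\ell)>\gamma$ whenever $|V|\ge2$. Since
$|\Delta-F|\le\frac12\sum_{|V|\ge2}|h_V|_1$, Lemma~\ref{lem:upper} and
Markov's inequality give, for large $n$,
\begin{equation}\label{eq:rest}
\Prob(|\Delta-F|>\delta t)\le\exp(-e^{n\ell}),\qquad
\text{where }e^{n\ell}/s_n\to\infty.
\end{equation}

Next, Lemma~\ref{lem:upper} with any $\ell\in(0,R-2\gamma)$ shows that
$\E F=o(t)$. We apply Theorem~\ref{thm:KR} to $F$ with $b=e^{-nR}$ and
$u=(1-\delta)t-\E F$. The transmitters outside $K_0$ contribute $o(e^{-nR})$
to the variance, so $\sigma^2\le(v+o(1))e^{-nR}$. Consequently,
\begin{equation}\label{eq:mdup}
\limsup_{n\to\infty}\frac1{s_n}\log\Prob\big(F>(1-\delta)t\big)
\le-\frac{(1-\delta)^2}{2v}.
\end{equation}

For the other direction, fix $j$ and $\cA\subseteq\cZ^j$ for which the sum
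$v_\cA$ in the definition of $v$ is positive. Regard $\cA$ as a condition on
the first $j$ output letters. The variables
$\zeta_k:=q^j_{Z|X_k}(\cA|X_k^j)-q_Z^j(\cA)$ are centered and bounded, and
they do not depend on $n$. For each real $\lambda$, a Taylor expansion gives
\[
\frac1{s_n}\log\E e^{\lambda s_nF_\cA/t}
=\sum_k\frac{M_k}{s_n}\log\E\exp\Big(\lambda t\frac{e^{nR}}{M_k}\zeta_k\Big)
\longrightarrow\frac{\lambda^2v_\cA}2.
\]
By the G\"artner--Ellis theorem~\cite[Theorem~2.3.6]{DZ}, this convergence
implies that $F_\cA/t$ satisfies a large deviation principle with speed $s_n$
and rate function $u^2/(2v_\cA)$. Since $F\ge F_\cA$,
\begin{equation}\label{eq:mdlow}
\liminf_{n\to\infty}\frac1{s_n}\log\Prob\big(F>(1+\delta)t\big)
\ge-\frac{(1+\delta)^2}{2v_\cA}.
\end{equation}
Up to the negligible error~\eqref{eq:rest}, $\Prob(\Delta>t)$ lies between the
probabilities in~\eqref{eq:mdlow} and~\eqref{eq:mdup}. Letting $\delta\to0$
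and $v_\cA\to v$ finishes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Adamczak} R.~Adamczak, ``Moment inequalities for $U$-statistics,''
\emph{Ann. Probab.}, vol.~34, pp.~2288--2314, 2006.
\bibitem{BLNH} A.~S. Bandeira, K.~Lucca, P.~Nizi\'c-Nikolac and R.~van Handel,
``Matrix chaos inequalities and chaos of combinatorial type,''
arXiv:2412.18468.
\bibitem{CGB} H.-C. Cheng, L.~Gao and M.~Berta, ``Quantum broadcast channel
simulation via multipartite convex splitting,'' arXiv:2304.12056.
\bibitem{CGLQ} H.-C. Cheng, L.~Gao, S.-B. Li and H.~Qiu, ``Exponential
analysis for trace-distance errors in quantum information theory,''
arXiv:2611.34468.
\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding
Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge Univ. Press, 2011.
\bibitem{Cuff} P.~Cuff, ``Soft covering with high probability,''
arXiv:1605.06396.
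\bibitem{DZ} A.~Dembo and O.~Zeitouni, \emph{Large Deviations Techniques and
Applications}, 2nd ed. Springer, 1998.
\bibitem{FBS} M.~Frey, I.~Bjelakovi\'c and S.~Sta\'nczak, ``MAC resolvability:
First and second order results,'' arXiv:1707.04156.
\bibitem{FBS2} M.~Frey, I.~Bjelakovi\'c and S.~Sta\'nczak, ``The MAC
resolvability region, semantic security and its operational implications,''
arXiv:1710.02342.
\bibitem{GLZ} E.~Gin\'e, R.~Lata{\l}a and J.~Zinn, ``Exponential and moment
inequalities for $U$-statistics,'' in \emph{High Dimensional Probability II}.
Birkh\"auser, 2000.
\bibitem{HP} U.~Haagerup and G.~Pisier, ``Bounded linear operators between
$C^*$-algebras,'' \emph{Duke Math. J.}, vol.~71, 1993.
\bibitem{HV} T.~S. Han and S.~Verd\'u, ``Approximation theory of output
statistics,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, 1993.
\bibitem{KR} T.~Klein and E.~Rio, ``Concentration around the mean for maxima
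of empirical processes,'' \emph{Ann. Probab.}, vol.~33, pp.~1060--1077, 2005.
\bibitem{LT} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}.
Springer, 1991.
\bibitem{LCV} J.~Liu, P.~Cuff and S.~Verd\'u, ``$E_\gamma$-resolvability,''
arXiv:1511.07829.
\bibitem{Rzeszut} M.~Rzeszut, ``Weighted and multivariate Johnson--Schechtman
inequalities with application to interpolation theory,'' arXiv:1906.01448.
\bibitem{SenExp} P.~Sen, ``Fully smooth one shot multipartite soft covering of
quantum states without pairwise independence,'' arXiv:2410.17908.
\bibitem{SenConc} P.~Sen, ``Matrix Chernoff concentration bounds for
multipartite soft covering and expander walks,'' arXiv:2504.04067.
\bibitem{Steinberg} Y.~Steinberg, ``Resolvability theory for the
multiple-access channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.
\bibitem{Tropp} J.~A. Tropp, ``User-friendly tail bounds for sums of random
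matrices,'' \emph{Found. Comput. Math.}, vol.~12, pp.~389--434, 2012.
\bibitem{TW} M.~Tulsiani and J.~Wu, ``Simple norm bounds for polynomial random
matrices via decoupling,'' arXiv:2412.07936.
\bibitem{WB} M.~Wiese and H.~Boche, ``Strong secrecy for multiple access
channels,'' in \emph{Information Theory, Combinatorics, and Search Theory}.
Springer, 2013.
\bibitem{Wits} H.~S. Witsenhausen, ``On sequences of pairs of dependent random
variables,'' \emph{SIAM J. Appl. Math.}, vol.~28, 1975.
\bibitem{Wyner} A.~D. Wyner, ``The common information of two dependent random
variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, 1975.
\bibitem{YC} S.~Yagli and P.~Cuff, ``Exact exponent for soft covering,''
arXiv:1801.00714.
\bibitem{Yassaee} M.~H. Yassaee, ``Almost exact analysis of soft covering
lemma via large deviation,'' arXiv:1902.07956.
\bibitem{ZW} H.~ZivariFard and X.~Wang, ``Quantum advantage in multiple access
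wiretap channels with entangled transmitters,'' arXiv:2609.06808.
\end{thebibliography}

\appendices
\section{The Exponent of a Single Term}\label{app:exponent}
In the proof of Lemma~\ref{lem:upper}, the choice $I=(B\cup N)\setminus J$
gives $U\cup I=W\setminus J$. Therefore
\[
d((U\cup I)^0)-R_I=d(W^0\setminus J)+R_J-R_B-R_N=\beta+d(W^0)-R_B-R_N.
\]
The exponent $\eta$ is the sum of four contributions:
\begin{align*}
\eta={}&a_U+\tfrac12a_T+D_Q-d(V^0)
 &&\text{from~\eqref{eq:term}}\\
&+\tfrac12\big(\beta+d(W^0)-R_B-R_N-d(U)\big)
 &&\text{from~\eqref{eq:CS} and~\eqref{eq:support}}\\
&+\tfrac12R_A+\tfrac12R_B+R_N
 &&\text{from Lemma~\ref{lem:matrix}}\\
&+d(V^0)-\tfrac12d(W^0)-\tfrac12d(V\setminus B)
 &&\text{from~\eqref{eq:schur}.}
\end{align*}
The terms in $d(V^0)$, $d(W^0)$ and $R_B$ cancel, which leaves~\eqref{eq:eta}.

\section{The Examples}\label{app:examples}
In both parts of Remark~\ref{rem:examples}, the only visible set is
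$V=\{1,2\}$.

(i) Every $Q\in\mathcal Q_V$ has $d(V^0)=D_Q+\log2$. Let $U\subseteq V$,
$S:=V\setminus U$ and $u:=D_Q-d(U)\ge0$. Taking $J\in\{\emptyset,S\}$ and
using $d(U^0)\ge d(U)$, we see that the objective in~\eqref{eq:E} is at least
\[
u+\tfrac12[R_S-\log2-u]^+\ge\tfrac12[R_S-\log2]^+.
\]
The choice $Q=q$ attains this value, so $E(U,V)=\frac12[R_S-\log2]^+$.
In~\eqref{eq:Gamma}, the set $U=\emptyset$ contributes $R-\frac12\log2$. Every
nonempty $U$ contributes at least $[R-\ell]^+=\frac12a_V$.

(ii) The function $w_V-1$ has mean zero in each input separately. Its values
at distinct pairs of codeword indices are thus uncorrelated, and
\[
(2\E\Delta)^2\le\E|w_V(\mu_V,\cdot)-1|_2^2
=\frac{1.1^n-1}{M_1M_2}\le e^{-0.6n}.
\]
Now let $Q$ be $q$ conditioned on $X_1=1$. Then $D_Q=d(\{1\})$ and
$d(V^0)-d(\{0,1\})=\log2>R_2$, so $E(\{1\},V)=0$. It follows that
$\Gamma(\gamma_2)\le[0.1-\gamma_2]^+<0.1$ for every $\gamma_2>0$, and
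Theorem~\ref{thm:main}(b) applies.

\end{document}
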